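\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\graph}{\mathcal{G}}
\newcommand{\vertices}{\mathcal{V}}
\newcommand{\lap}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\vol}{vol}

\title{Sharp stability bounds for multi-point splines on embedded graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study variational splines on finite connected weighted graphs when the values at $n$ new vertices are computed simultaneously. For $n=1$, Fuselier, Ward and Zhao proved that the random walk spline has Lebesgue constant at most $3$. For an arbitrary set of new vertices we prove the bound $2N+1$, where $N$ is the volume of that set times the effective resistance from the evaluation point to the data. If no two new vertices are adjacent, we prove the bound $2n+1$, independent of the geometry, and the bound $(1+o(1))\log N/\log\log N$ as $N\to\infty$. All three are sharp, the last in its leading constant. The last two extend, again sharply, to splines of every integer order $m\ge2$ when the new vertices are at least $m$ edges apart. We also find the sharp Lipschitz factor $2n+1$ when $n$ edges whose endpoints have two neighbors are each subdivided once, and we give a stability estimate for the standard Laplacian spline.
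\end{abstract}

{\small\textbf{\textit{MSC---}} 05C81, 41A05, 41A15, 65D07}

\section{Introduction}

Data sampled from a metric space are often organized as a weighted graph, and missing values are then filled in by minimizing a discrete energy. Harmonic extension, which is common in semi-supervised learning \cite{zhu}, is the simplest method of this kind, and the maximum principle makes it stable. Variational graph splines \cite{pesenson,wnw} and the related kernel interpolants \cite{erb} use energies of higher order. They have no maximum principle, so it is important to know how much they can amplify errors in the data. This is measured by the Lebesgue constant.

Fuselier, Ward and Zhao \cite[Section 4.4]{fwz} showed that when a single point is added to a graph, the spline for the random walk Laplacian has Lebesgue constant at most $3$, whatever the graph and its weights. They also describe the spline that treats several points at once and observe that it is a different interpolant, but their estimate does not cover it. Multi-point splines were studied in \cite{wnw,fw}, where the concern is the decay and localization of Lagrange functions. The decay rates in \cite{wnw} depend on a local zeros inequality, which is verified there for cycles and for graphs with bounded degree, comparable edge lengths and no edges between unknown vertices. The last condition is also \cite[Assumption 1.1]{fw}. It holds whenever each new point is joined only to data sites.

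In this paper, we extend the theorem of \cite{fwz} to any number $n$ of new points. Let $\Lambda_2(x)$ be the Lebesgue function of the random walk spline at a new point $x$. Let $N_x$ be the total degree of the new points times the effective resistance from $x$ to the data; if $n=1$, then $N_x=1$. With no restriction on the new points, we show that
\[
\Lambda_2(x)\le 2N_x+1 .
\]
If no two new points are adjacent, we show that
\[
\Lambda_2(x)\le 2n+1
\qquad\text{and}\qquad
\Lambda_2(x)\le(1+o(1))\frac{\log N_x}{\log\log N_x}\quad(N_x\to\infty).
\]
Each bound is sharp, already for path graphs on the real line. For the spline of integer order $m\ge2$, with new points at least $m$ edges apart, the last two bounds become $(2^m-2)n+1$ and $(\frac{2^m-2}{m}+o(1))\log N_x/\log\log N_x$, and these are sharp as well.

The bound in terms of $n$ uses a classical observation of Ostrowski on diagonally dominant matrices \cite{ostrowski}. The logarithmic bound rests on an estimate for how long a reversible random walk can follow a prescribed sequence of sets. That estimate is close in spirit to work of Vir\'ag \cite{virag}, who bounds the speed of a walk by volume ratios, or by volume times resistance, and finds paths with geometric weights to be asymptotically extremal. Our sets recur periodically, so the walk need not move away from its starting point, and we use a different argument. It relies on the familiar device of working in $\ell_p$ with $p$ near $1$, used for instance in \cite{npz}.

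Section~\ref{sec:prelim} collects background, and Section~\ref{sec:construction} defines the interpolants. The results are in Section~\ref{sec:properties}. We begin there with arbitrary sets of new points, including an estimate for the standard Laplacian spline of the kind anticipated in \cite{fwz}. We then prove the two bounds for separated points, and we finish with Lipschitz constants on paths. Section~\ref{sec:discussion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Here we fix notation and record a few standard facts; see \cite[Chapter 2]{lp} for background.

\subsection{Graph Prerequisites}

Throughout, $\graph$ is a finite connected graph without loops, with vertex set $\vertices$ and symmetric weights $w(y,z)$ that are positive on edges and zero otherwise. The degree of $y$ is $d_y=\sum_z w(y,z)$, and the volume of $B\subset\vertices$ is $\vol(B)=\sum_{y\in B}d_y$. With $A$ the weighted adjacency matrix and $D$ the degree matrix, set
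\[
\lap=D-A,\qquad P=D^{-1}A,\qquad L=I-P .
\]
Thus $\lap$ is the standard Laplacian, $L$ is the random walk Laplacian, and $P$ is the transition matrix of the random walk. We write $P(y,B)=\sum_{z\in B}P(y,z)$.

Inner products and norms are weighted by the degrees:
\[
\ip{u}{v}=\sum_z d_zu(z)v(z),\qquad \norm{u}_p^p=\sum_z d_z|u(z)|^p,\qquad \norm{u}_\infty=\max_z|u(z)| .
\]
The operator $P$ is self-adjoint for this inner product, and its spectrum lies in $[-1,1]$.

The vertex set is a disjoint union $\vertices=K\cup U$ of nonempty sets of known and unknown vertices, and $n=|U|$. We denote by $\partial U$ the set of known vertices with a neighbor in $U$. Subscripts such as $L_{UU}$ indicate submatrices, and functions on $U$ are extended by zero.

For a function $f$ defined at least on $K$, the harmonic extension $Hf$ is the function with $Hf=f$ on $K$ and $LHf=0$ on $U$. By the maximum principle, $|Hf|\le\max_{\partial U}|f|$ on $U$. The matrix $\Gamma=(\lap_{UU})^{-1}$ is symmetric and positive definite, and $R_x=\Gamma(x,x)$ is the effective resistance from $x\in U$ to $K$. Since $\Gamma(\cdot,x)$ vanishes on $K$ and is harmonic on $U\setminus\{x\}$, the maximum principle gives
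\begin{equation}\label{eq:green}
0\le\Gamma(x,z)\le R_x,\qquad x,z\in U .
\end{equation}
Our estimates involve the quantities
\[
N_x=\vol(U)R_x,\qquad \lambda=\text{the smallest eigenvalue of }L_{UU}.
\]
Neither changes when all weights are scaled by a common factor.

\subsection{Metric Space Setting}

In the setting of \cite{fwz}, the vertices lie in a path-connected metric space $(\mathcal X,\rho)$, the set $K$ consists of the data sites, and $w(y,z)=1/\rho(y,z)$ on edges. Our Lebesgue bounds for the random walk splines hold for arbitrary weights, while all of our examples fit the metric setting. Indeed, a weighted path can be placed on the real line with gaps $1/w$, and a weighted tree lies in the metric tree with these edge lengths.

\begin{definition}
The set $U$ is \emph{$m$-separated} if every path joining two distinct vertices of $U$ has at least $m$ edges.
\end{definition}

A single point is $m$-separated for every $m$. A set is $2$-separated exactly when no two of its vertices are adjacent. In that case $L_{UU}=I$, so $\lambda=1$ and $N_x=\vol(U)/d_x$.

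\section{Construction of the Interpolants}\label{sec:construction}

\begin{definition}
Let $m\ge1$ be an integer and $f:K\to\mathbb R$. The \emph{random walk spline of order $m$} is the function $s_m$ that minimizes $\ip{L^ms}{s}$ among all $s:\vertices\to\mathbb R$ with $s=f$ on $K$. Its \emph{Lebesgue function} is
\[
\Lambda_m(x)=\max\{|s_m(x)|:\norm{f}_\infty\le1\}.
\]
\end{definition}

The energy vanishes only on constants. Hence $S=(L^m)_{UU}$ is self-adjoint and positive definite, and $s_m$ is the unique extension of $f$ that satisfies the normal equations
\begin{equation}\label{eq:normal}
L^ms_m=0\quad\text{on }U .
\end{equation}
For $m=2$ the energy is $\norm{Ls}_2^2$, so $s_2$ is the random walk spline of \cite{fwz}. For $m=1$ we get $s_1=Hf$.

We will compare $s_m$ with $s_1$. The function $g=Ls_1$ vanishes on $U$ and satisfies $\norm{g}_\infty\le2\norm{f}_\infty$. Expanding $(I-P)^j$, and noting that the identity term contributes nothing on $U$, we obtain
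\begin{equation}\label{eq:powers}
\norm{L^jg}_\infty\le2^j\norm{g}_\infty,\qquad |L^jg|\le(2^j-1)\norm{g}_\infty\ \text{ on }U,\qquad j\ge0 .
\end{equation}

\begin{remark}
In the metric setting with $U$ $2$-separated, $s_1(x)$ is the inverse-distance weighted average of the data at the neighbors of $x$. If $f$ is $1$-Lipschitz for $\rho$ and all edges have length at most $h$, then $\norm{Ls_1}_\infty\le2h$. The estimates below therefore improve for smooth data, as the one-point estimate of \cite{fwz} does.
\end{remark}

\section{Properties of the Interpolants}\label{sec:properties}

Each upper bound in this section is followed by an example that tests its sharpness. From now on, $m\ge2$.

\subsection{Infinity Norm for Arbitrary Sets of Points}

\begin{theorem}\label{thm:general}
For every $U$ and every $x\in U$,
\[
|s_m(x)-s_1(x)|\le(2^{m-1}-1)\,\lambda^{2-m}N_x\,\norm{Ls_1}_\infty .
\]
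Consequently $\Lambda_m(x)\le(2^m-2)\lambda^{2-m}N_x+1$, and in particular $\Lambda_2(x)\le2N_x+1$.
\end{theorem}

\begin{proof}
Let $\psi=s_m-s_1$, which vanishes on $K$. We may assume $\psi\ne0$. Put $g=Ls_1$, $F=L^{m-2}g$ and $\eta=\one_U\,L\psi$, and write $\mu_j=\ip{L^j\psi}{\psi}$. By \eqref{eq:normal},
\[
\mu_m=-\ip{L^ms_1}{\psi}=-\ip{F}{L\psi}.
\]
Now $\ip{HF}{L\psi}=\ip{LHF}{\psi}=0$, and $HF-F$ vanishes on $K$. Therefore
\begin{equation}\label{eq:upper}
\mu_m=\ip{HF-F}{\eta}\le(2^{m-1}-1)\norm{g}_\infty\norm{\eta}_1,
\end{equation}
because \eqref{eq:powers} gives $|HF|\le2^{m-2}\norm g_\infty$ and $|F|\le(2^{m-2}-1)\norm g_\infty$ on $U$.

Next we bound $\mu_m$ from below. We have $\mu_1\ge\lambda\mu_0$. Since $L$ is positive semi-definite, the Cauchy--Schwarz inequality gives $\mu_j^2\le\mu_{j-1}\mu_{j+1}$. Thus every ratio $\mu_{j+1}/\mu_j$ is at least $\lambda$, and
\[
\mu_m\ge\lambda^{m-2}\norm{L\psi}_2^2\ge\lambda^{m-2}\norm{\eta}_2^2\ge\lambda^{m-2}\frac{\norm{\eta}_1^2}{\vol(U)} .
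\]
Together with \eqref{eq:upper}, this yields $\norm\eta_1\le(2^{m-1}-1)\lambda^{2-m}\vol(U)\norm g_\infty$. Finally, $\psi(x)=\sum_{z\in U}\Gamma(x,z)d_z\eta(z)$, so $|\psi(x)|\le R_x\norm\eta_1$ by \eqref{eq:green}. The bound on $\Lambda_m$ follows from $|s_1|\le\norm f_\infty$ and $\norm g_\infty\le2\norm f_\infty$.
\end{proof}

\begin{example}\label{ex:two}
Fix $N>1$. Consider the path $x',x,y,y'$ with edge weights $(N-1)/2$, $1$ and $W$, in that order. Let $U=\{x',x\}$, $f(y)=1$ and $f(y')=-1$. Then $R_x=1$ and $N_x=N$. The matrix $Q=(L_{UU})^{-1}$ is nonnegative and does not depend on $W$, and
\[
Q\one(x)=N,\qquad Q\one(x')=N+1 .
\]
As $W\to\infty$, the matrix $L$ tends to a matrix $L_\infty$ whose $KU$ block is zero. So $S$ tends to the invertible matrix $(L_{UU})^m$, and $s_m$ tends to the extension $s$ of $f$ with $L_\infty^ms=0$ on $U$.

Let $h_j=L_\infty^js$. On $K$ we have $h_j=2^jf$. Since $P_{UK}f=L_{UU}\one$, on $U$ we have $h_{j+1}=L_{UU}(h_j-2^j\one)$ and $h_m=0$. Solving backwards gives $s=\sum_{j<m}(2Q)^j\one$ on $U$.

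For $m=2$ we get $s(x)=2N+1$, so Theorem~\ref{thm:general} is sharp for every $N>1$. For $m\ge3$ we get $s(x)\ge(2N)^{m-1}$, while $1/\lambda\le\norm{Q\one}_\infty=N+1$. The theorem is then sharp within a factor of $2$ for large $N$.
\end{example}

The same argument applies to the standard Laplacian spline $s_{\lap}$, which minimizes $\sum_z(\lap s(z))^2$ among extensions of $f$. In \cite[Section 4.4]{fwz} it is anticipated that its one-point Lebesgue constant is bounded when the data sites are sufficiently uniform. The next result confirms this for graphs with a bounded number of neighbors per data site.

\begin{proposition}\label{prop:standard}
For every $U$ and every $x\in U$,
\[
|s_{\lap}(x)|\le\Bigl(1+2nR_x\max_{y\in\partial U}d_y\Bigr)\norm f_\infty .
\]
In particular, suppose that $U=\{x\}$ and $w=1/\rho$, that some edge at $x$ has length at most $h$, and that each neighbor of $x$ has at most $k$ other edges, all of length at least $q$. Then $|s_{\lap}(x)|\le(3+2kh/q)\norm f_\infty$.
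\end{proposition}

\begin{proof}
Let $\psi=s_{\lap}-s_1$, $F=\lap s_1$ and $a=\sum_{z\in U}|\lap\psi(z)|$. Minimality gives $(\lap s_{\lap})^\top\lap\psi=0$, and also $(HF)^\top\lap\psi=0$. Since $F=0$ on $U$ and $HF=F$ on $K$,
\[
\frac{a^2}{n}\le(\lap\psi)^\top\lap\psi=(HF-F)^\top\lap\psi\le a\max_{\partial U}|F|\le2a\norm f_\infty\max_{y\in\partial U}d_y .
\]
By \eqref{eq:green}, $|\psi(x)|\le R_xa$, which proves the first claim. For the second, use $R_x=1/d_x\le h$ and $d_y\le d_x+k/q$.
\end{proof}

\begin{example}
The order $kh/q$ is correct. Take a star with center $y$, one edge of length $h$ leading to $x$, and $k$ edges of length $q$ leading to data sites. Let $f(y)=1$, and let $f=-1$ at the other data sites. With $t=(s(x)-1)/h$, the energy is $t^2+(2k/q-t)^2$ plus a constant. Hence $s_{\lap}(x)=1+kh/q$.
\end{example}

\subsection{Infinity Norm for Separated Points}

Example~\ref{ex:two} shows that two adjacent new points already rule out a bound that is independent of the weights. We now show that separation restores such a bound. The key is the structure of $S=(L^m)_{UU}$. The first step in the proof of (ii) below is Ostrowski's argument \cite{ostrowski}.

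\begin{lemma}\label{lem:matrix}
Suppose that $U$ is $m$-separated, and let $z,z'\in U$.
\begin{enumerate}[(i)]
\item $S(z,z')=(-1)^mP^m(z,z')$ if $z\ne z'$, and $S(z,z)\ge1+(m-1)P^2(z,z)>1$.
\item $|S^{-1}(z',z)|\le S^{-1}(z,z)\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $z\neq z'$ and $j<m$ we have $P^j(z,z')=0$, which gives the off-diagonal entries. Induction on $m$ shows that $(1-t)^m\ge1-mt+(m-1)t^2$ for $t\le1$. If $u$ is supported on $U$, then $\ip{Pu}{u}=0$, so the spectral theorem gives
\begin{equation}\label{eq:coercive}
\ip{Su}{u}\ge\norm u_2^2+(m-1)\ip{P^2u}{u}.
\end{equation}
Taking $u=\one_{\{z\}}$ completes (i).

Now let $u=S^{-1}\one_{\{z\}}$. By (i), the equation in a row $z'\ne z$ gives $S(z',z')|u(z')|\le\norm u_\infty$, and hence $|u(z')|<\norm u_\infty$. So $|u|$ attains its maximum at $z$. By \eqref{eq:coercive},
\[
d_zu(z)=\ip{Su}{u}\ge d_zu(z)^2,
\]
and therefore $0<u(z)\le1$.
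\end{proof}

For $x\in U$, define
\[
\Theta(x)=\sum_{z\in U}|S^{-1}(x,z)| .
\]

\begin{theorem}\label{thm:count}
If $U$ is $m$-separated and $x\in U$, then $\Theta(x)\le n$ and
\begin{equation}\label{eq:theta}
|s_m(x)-s_1(x)|\le(2^{m-1}-1)\,\Theta(x)\,\norm{Ls_1}_\infty .
\end{equation}
Consequently
\[
\Lambda_m(x)\le(2^m-2)\Theta(x)+1\le(2^m-2)n+1 .
\]
In particular, $\Lambda_2(x)\le2n+1$ whenever no two unknown vertices are adjacent.
\end{theorem}

\begin{proof}
The bound on $\Theta(x)$ follows from Lemma~\ref{lem:matrix}(ii). By \eqref{eq:normal}, $S(s_m-s_1)=-L^{m-1}g$ on $U$, where $g=Ls_1$. Now apply \eqref{eq:powers}.
\end{proof}

\begin{example}\label{ex:path}
Let $r\ge2$, and consider the path $z_0,\dots,z_{nm}$ with $w(z_j,z_{j+1})=r^j$. The set $U=\{z_{im}:0\le i<n\}$ is $m$-separated. As $r\to\infty$, the matrix $P$ tends to a matrix $P_\infty$ with $P_\infty(z_j,z_{j+1})=1$ for $j<nm$. Put $L_\infty=I-P_\infty$. In the operator norm on $\ell_\infty$, both $L$ and $L_\infty$ have norm at most $2$, and $\norm{L-L_\infty}\le2/r$. Hence
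\[
\norm{L^m-L_\infty^m}\le m2^m/r .
\]
With $\tau_i=(-1)^{(m+1)i}$, define
\begin{align*}
s^*(z_{im})&=\tau_i\bigl((2^m-2)(n-i)+1\bigr),&&0\le i\le n,\\
s^*(z_{im+j})&=\tau_i(-1)^{j+1},&&0\le i<n,\ 0<j<m .
\end{align*}
The restriction $f$ of $s^*$ to $K$ has $\norm f_\infty=1$. For $i<n$,
\[
L_\infty^ms^*(z_{im})=\sum_{j=0}^m(-1)^j\binom mj s^*(z_{im+j})
=\tau_i\bigl(|s^*(z_{im})|-(2^m-2)-|s^*(z_{(i+1)m})|\bigr)=0 .
\]
Thus $S(s_m-s^*)=(L_\infty^m-L^m)s^*$ on $U$. Since $\Theta(z_0)\le n$ and $\norm{s^*}_\infty=s^*(z_0)$, it follows that
\begin{equation}\label{eq:lower}
\Lambda_m(z_0)\ge\Bigl(1-\frac{nm2^m}{r}\Bigr)\bigl((2^m-2)n+1\bigr).
\end{equation}
Letting $r\to\infty$ shows that the constant $(2^m-2)n+1$ is sharp for every $m$ and $n$.
\end{example}

\begin{example}\label{ex:threshold}
The separation in Theorem~\ref{thm:count} cannot be reduced to $m-1$. For $m=2$ this is Example~\ref{ex:two}. For $m\ge3$, use the weights $r^j$ on the path $z_0,\dots,z_J$, where $J=n(m-1)+1$. Let $U=\{z_{i(m-1)}:0\le i<n\}$ and $f=\one_{\{z_J\}}$. As $r\to\infty$, the normal equations tend to the triangular system
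\[
s(z_{(n-1)(m-1)})=(-1)^{m+1},\qquad s(z_{i(m-1)})=(-1)^m\,m\,s(z_{(i+1)(m-1)})\quad(i<n-1).
\]
Hence $|s_m(z_0)|\to m^{n-1}$, which is exponential in $n$.
\end{example}

\begin{remark}\label{rem:local}
Suppose that $U$ is $m$-separated and that $d_y\le\kappa\,w(y,z)$ whenever $z\in U$ and $y$ is adjacent to $z$. Then $P^2(z,z)\ge1/\kappa$ on $U$. Reading a system $S\psi=b$ at a maximum point of $|\psi|$, as in \cite{varah}, we get $\Theta(x)\le\kappa/(m-1)$ from Lemma~\ref{lem:matrix}(i). On such graphs the Lebesgue constant is bounded independently of $n$.
\end{remark}

\subsection{Growth in Terms of Volume}

The weights in Example~\ref{ex:path} cover a very large range. We now show that a large volume is unavoidable, and we determine how large it must be. The main tool is the following lemma. Informally, a reversible walk can avoid stepping backwards for a long time only if the available volume grows by a large factor at each step.

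\begin{lemma}\label{lem:walk}
Let $B_0,B_1,\dots$ be subsets of $\vertices$ such that
\begin{equation}\label{eq:hyp}
B_j\cap B_{j+2}=\emptyset\quad\text{or}\quad B_{j+1}\cap B_{j+3}=\emptyset\qquad\text{for each }j\ge0 .
\end{equation}
Let $x\in B_0$, and let $\pi_T$ be the probability that the random walk started at $x$ is in $B_j$ at time $j$ for all $j\le T$. Then, for $T\ge1$ and $0<\eps\le1/10$,
\[
\pi_T^{1+\eps}\le\frac43\left((2\eps)^{T-1}\,\frac{\vol(B_T)}{d_x}\right)^{\eps}.
\]
\end{lemma}

\begin{proof}
Put $p=1+\eps$. Define $u_0=\one_{\{x\}}/d_x$ and $u_{j+1}=\one_{B_{j+1}}Pu_j$. Since $d_yP(y,z)=d_zP(z,y)$, induction shows that $d_zu_j(z)$ is the probability that the walk follows $B_0,\dots,B_j$ and is at $z$ at time $j$. Thus $\pi_j=\norm{u_j}_1$.

Consider the sets
\[
B_j^+=\{z\in B_j:P(z,B_{j+1})>1/2\}.
\]
A vertex $z\in B_j^+\cap B_{j+2}^+$ would lie in $B_j\cap B_{j+2}$. Moreover, $P(z,\cdot)$ would give mass more than $1/2$ to both $B_{j+1}$ and $B_{j+3}$, so these sets would also meet. By \eqref{eq:hyp}, we conclude that
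\begin{equation}\label{eq:disjoint}
B_j^+\cap B_{j+2}^+=\emptyset .
\end{equation}
Define functions on $\vertices$ by
\[
\alpha_j=\begin{cases}1&\text{on }B_j^+,\\ \eps^{-\eps}&\text{elsewhere},\end{cases}
\qquad
\beta_j=\begin{cases}1&\text{on }B_j^+,\\ 3/4&\text{on }B_j\setminus B_j^+,\\0&\text{elsewhere},\end{cases}
\qquad
\gamma_j=P\bigl(\alpha_j^{-1/\eps}\bigr).
\]
Then $\gamma_j(z)\le\min\{1,P(z,B_j^+)+\eps\}$, and H\"older's inequality gives the pointwise bound
\begin{equation}\label{eq:holder}
(Pu_j)^p\le\gamma_j^\eps\,P(\alpha_ju_j^p).
\end{equation}

We claim that
\begin{equation}\label{eq:claim}
\alpha_{j+1}\,\gamma_j^\eps\,P\beta_{j+2}\le(2\eps)^\eps\beta_{j+1}\quad\text{on }B_{j+1}.
\end{equation}
First let $z\in B_{j+1}^+$, and write $P(z,B_j^+)=\eps\xi$. By \eqref{eq:disjoint}, $\beta_{j+2}\le3/4$ on $B_j^+$, so $P\beta_{j+2}(z)\le1-\eps\xi/4\le e^{-\eps\xi/4}$. The left side of \eqref{eq:claim} is therefore at most
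\[
\bigl(\eps(1+\xi)e^{-\xi/4}\bigr)^\eps\le\bigl(4e^{-3/4}\eps\bigr)^\eps\le(2\eps)^\eps .
\]
Next let $z\in B_{j+1}\setminus B_{j+1}^+$. Then $P\beta_{j+2}(z)\le1/2$, so it suffices to have
\begin{equation}\label{eq:numeric}
\tfrac12\eps^{-\eps}\le\tfrac34(2\eps)^\eps .
\end{equation}
This says that $(2\eps^2)^\eps\ge2/3$. The left side is decreasing on $(0,1/10]$, and the inequality holds at $\eps=1/10$ because $(3/2)^{10}>50$. The claim is proved.

Now set $\Phi_j=\ip{\alpha_ju_j^p}{P\beta_{j+1}}$. By \eqref{eq:holder}, \eqref{eq:claim} and the self-adjointness of $P$,
\[
\Phi_{j+1}\le(2\eps)^\eps\ip{P(\alpha_ju_j^p)}{\beta_{j+1}}=(2\eps)^\eps\Phi_j .
\]
Also $\Phi_0=d_x^{-\eps}\alpha_0(x)P\beta_1(x)\le d_x^{-\eps}$, where we use \eqref{eq:numeric} if $x\notin B_0^+$. Since $\gamma_{T-1}\le1$ and $\one_{B_T}\le\frac43\beta_T$, another application of \eqref{eq:holder} gives
\[
\norm{u_T}_p^p\le\tfrac43\Phi_{T-1}\le\tfrac43(2\eps)^{\eps(T-1)}d_x^{-\eps}.
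\]
The lemma follows from $\norm{u_T}_1^p\le\vol(B_T)^\eps\norm{u_T}_p^p$.
\end{proof}

\begin{theorem}\label{thm:volume}
Suppose that $U$ is $m$-separated and $x\in U$. Then, for every real $M\ge5$,
\begin{equation}\label{eq:volume}
\Theta(x)\le\frac32+\frac{\log N_x+3M}{m\log M}.
\end{equation}
Consequently, if $N_x\le N$, then
\[
\Lambda_m(x)\le\left(\frac{2^m-2}{m}+o(1)\right)\frac{\log N}{\log\log N}\qquad(N\to\infty),
\]
where the $o(1)$ term depends only on $m$ and $N$.
\end{theorem}

\begin{proof}
Choose $b$ on $U$ with $\norm b_\infty\le1$ such that $\psi=S^{-1}b$ satisfies $\psi(x)=\Theta(x)>0$. We will construct sets $B_j$ that satisfy \eqref{eq:hyp}, with $x\in B_0$ and $B_{km}\subset U$ for all $k\ge0$, such that
\begin{equation}\label{eq:step}
|\psi(z)|\le1+\sum P(z,z_1)P(z_1,z_2)\cdots P(z_{m-1},z_m)\,|\psi(z_m)|,\qquad z\in B_{km}.
\end{equation}
Here the sum is over $z_1\in B_{km+1},\dots,z_m\in B_{km+m}$.

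For $m=2$ the sets come from signs. Put $v=P\psi$. Then $v$ vanishes on $U$, and $S\psi=b$ reads $\psi+Pv=b$ on $U$. Let
\[
B_0=\{\psi>0\},\quad B_1=\{v<0\},\quad B_2=\{\psi<0\},\quad B_3=\{v>0\},
\]
and continue with period $4$. Clearly $B_j\cap B_{j+2}=\emptyset$ for all $j$. For $z\in B_0$ and $y\in B_1$, dropping nonpositive terms gives
\[
|\psi(z)|\le1+\sum_{z_1\in B_1}P(z,z_1)|v(z_1)|,\qquad |v(y)|\le\sum_{z_2\in B_2}P(y,z_2)|\psi(z_2)| .
\]
This is \eqref{eq:step} for even $k$. Reversing all signs gives it for odd $k$.

For $m\ge3$ the sets come from distances, counted in edges. Let $B_j$ be the set of vertices whose distance from $U$ equals the distance from $j$ to $m\mathbb Z$. If $B_j$ meets $B_{j+2}$, then $j+2\equiv\pm j\pmod m$, and since $m\ge3$ this forces $m\mid2j+2$. That cannot hold for two consecutive values of $j$, so \eqref{eq:hyp} is satisfied. By Lemma~\ref{lem:matrix}(i),
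\[
|\psi(z)|\le1+\sum_{z'\in U\setminus\{z\}}P^m(z,z')|\psi(z')|,\qquad z\in U .
\]
Consider a walk $z,z_1,\dots,z_m=z'$ between distinct vertices of $U$. The distance from $z_j$ to $U$ is at most $\min\{j,m-j\}$. If some $z''\in U$ were strictly closer to $z_j$, then $z''$ would be fewer than $m$ edges from both $z$ and $z'$. By separation it would equal both, which is impossible. Hence $z_j\in B_j$, and \eqref{eq:step} follows because the sets have period $m$.

In both cases, iterating \eqref{eq:step} from $x$ gives, for every $J\ge1$,
\begin{equation}\label{eq:iterate}
\Theta(x)\le\sum_{k=0}^{J-1}\pi_{km}+\pi_{Jm}\norm\psi_\infty .
\end{equation}
Apply Lemma~\ref{lem:walk} with $\eps=1/(2M)$, noting that $\vol(B_{km})/d_x\le N_x$. For $k\ge1$ we get $\pi_{km}\le\phi(km)$, where
\[
\phi(T)=\min\{1,e^{-c(T-T_0)}\},\qquad c=\frac{\log M}{2M+1},\qquad T_0=1+\frac{\log N_x+2M\log(4/3)}{\log M}.
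\]
The last term of \eqref{eq:iterate} thus tends to zero. Since $\phi$ is nonincreasing,
\[
\Theta(x)\le1+\frac1m\int_0^\infty\phi(T)\,dT=1+\frac{T_0+1/c}{m}.
\]
This implies \eqref{eq:volume}, because $m\ge2$ and $2M\log(4/3)+2M+1\le3M$. For the last assertion, take $M=\log N/\log\log N$ and use Theorem~\ref{thm:count}.
\end{proof}

\begin{example}\label{ex:volume}
In Example~\ref{ex:path} we have $d_{z_0}=1$ and $N_{z_0}\le\sum_{j<nm}r^j\le r^{nm}$. Given a large $N$, take
\[
r=\lceil\log N\rceil,\qquad n=\left\lfloor\frac{\log N}{m\log r}\right\rfloor-1 .
\]
Then $N_{z_0}\le N$, $n\sim\log N/(m\log\log N)$ and $n/r\to0$. By \eqref{eq:lower}, the leading constant in Theorem~\ref{thm:volume} is attained.

For $m=2$ the same growth occurs with all edges of length $1$. With these $r$ and $n$, take the complete $r$-ary tree of depth $2n$, and let $U$ consist of the levels $0,2,\dots,2n-2$. On functions that depend only on the level, $P$ acts exactly as it does on the weighted path. By uniqueness in \eqref{eq:normal}, the spline on the path lifts to the spline on the tree, so \eqref{eq:lower} holds at the root. The tree has at most $r^{2n+1}\le N$ edges.
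\end{example}

We can now state the worst-case values.

\begin{corollary}\label{cor:sharp}
Fix $m\ge2$, and consider all graphs, all $m$-separated sets $U$ and all $x\in U$.
\begin{enumerate}[(i)]
\item Subject to $|U|=n$, the supremum of $\Lambda_m(x)$ is $(2^m-2)n+1$.
\item Subject to $N_x\le N$, it is asymptotic to $\frac{2^m-2}{m}\,\frac{\log N}{\log\log N}$ as $N\to\infty$.
\item For $m=2$ and graphs with unit weights and at most $N$ edges, it is asymptotic to $\frac{\log N}{\log\log N}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:count} and~\ref{thm:volume} with Examples~\ref{ex:path} and~\ref{ex:volume}. In (iii), each edge has at most one endpoint in $U$, so $N_x\le\vol(U)\le N$.
\end{proof}

\subsection{Lipschitz Constants on Paths}

We return to the metric setting, with $w=1/\rho$. The Lipschitz constant $C(f)$ of a function on a graph is the largest edge slope $w(y,z)|f(y)-f(z)|$.

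Let $\graph_0$ be a connected graph with vertex set $K$. Choose $n$ distinct edges, all of whose endpoints have exactly two neighbors in $\graph_0$. Form $\graph$ by replacing each chosen edge $(a,b)$ with edges $(a,x)$ and $(x,b)$, using a different new point $x\in\mathcal X\setminus K$ for each edge. The new points form a $2$-separated set $U$. For $n=1$, the following theorem is the sharp bound $3$ of \cite[Section 4.3]{fwz}.

\begin{theorem}\label{thm:lipschitz}
For $\graph_0$ and $\graph$ as above, the Lipschitz constants of $f$ on $\graph_0$ and of $s_2$ on $\graph$ satisfy
\[
C(s_2)\le(2n+1)\,C(f).
\]
\end{theorem}

\begin{proof}
By homogeneity, it suffices to show that $C(f)\le1$ implies $C(s_2)\le2n+1$. On the two edges that replace $(a,b)$, the slope of $s_1$ is $|f(a)-f(b)|/(\rho(a,x)+\rho(x,b))\le1$. So $C(s_1)\le1$, and $|\lap s_1|\le2$ on $\partial U$.

Only the new edges need attention. Fix $x\in U$ and a neighbor $a$ of $x$. Put $u=S^{-1}\one_{\{x\}}$ and $v=Pu$. By Lemma~\ref{lem:matrix}(ii), $u(x)>0$ and $|v|\le1$. The function $\psi=s_2-s_1$ satisfies $S\psi=PLs_1$ on $U$, so
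\[
d_x\psi(x)=\ip{\psi}{Su}=\ip{S\psi}{u}=\ip{Ls_1}{v}.
\]
With $\sigma=w(x,a)(s_1(x)-f(a))\in[-1,1]$, this gives
\begin{equation}\label{eq:slope}
w(x,a)\bigl(s_2(x)-f(a)\bigr)=\sigma+P(x,a)\sum_{y\in\partial U}v(y)\,\lap s_1(y).
\end{equation}

Each component of the subgraph formed by the new edges is a path or a cycle, and $S$ is block diagonal with respect to these components. Hence $u$ and $v$ are supported on the component containing $x$. If it is a cycle, it has at most $n$ known vertices, and \eqref{eq:slope} is at most $2n+1$ in absolute value.

Suppose it is a path, so that it has at most $n+1$ known vertices. Remove $x$, and let $Y$ and $Z$ be the known and unknown vertices of the piece containing $a$. Since $v=Pu$ on $Y$ and $Pv=-u$ on $Z$,
\[
\sum_{y\in Y}d_yv(y)^2=w(a,x)v(a)u(x)-\sum_{z\in Z}d_zu(z)^2 .
\]
Therefore $v(a)\ge0$, and $\theta=P(x,a)v(a)$ lies in $[0,1]$. We have $\lap s_1(a)=-\sigma+\sigma'$, where $\sigma'\in[-1,1]$ comes from the other edge at $a$. In \eqref{eq:slope}, the term $\sigma$ and the term with $y=a$ add up to $(1-\theta)\sigma+\theta\sigma'\in[-1,1]$. There are at most $n$ other nonzero terms, each at most $2$ in absolute value.
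\end{proof}

\begin{example}
The factor $2n+1$ is sharp. Take points $z_0<\dots<z_{2n+2}$ on the real line with $z_{j+1}-z_j=r^{-j}$, joined in a path, and let $U=\{z_2,z_4,\dots,z_{2n}\}$. Put $\sigma_i=-(-1)^{n-i}$. Let $f$ have signed slope $\sigma_0$ on $(z_0,z_1)$, slope $\sigma_i$ on $(z_{2i-1},z_{2i+1})$ for $1\le i\le n$, and slope $0$ on the last edge. Then $C(f)=1$ and $\lap s_1(z_{2i-1})=\sigma_{i-1}-\sigma_i=2(-1)^{n-i}$.

Use \eqref{eq:slope} with $x=z_{2n}$ and $a=z_{2n+1}$, so that $\sigma=1$. As $r\to\infty$, the equations for $u$ tend to $u(z_{2n})=1$ and $u(z_{2i})+u(z_{2i+2})=0$ for $1\le i<n$. Hence $v(z_{2i-1})\to(-1)^{n-i}$ for $1\le i\le n$, while $v(a)\to0$ and $P(x,a)\to1$. The slope \eqref{eq:slope} tends to $2n+1$.
\end{example}

\section{Discussion}\label{sec:discussion}

The stability of the multi-point random walk spline depends strongly on whether the new points are joined to each other. If they are, the Lebesgue constant can be proportional to $N_x$ with only two points. If they are joined only to data sites, it is still unbounded over all graphs, but it grows no faster than $\log N_x/\log\log N_x$. It is bounded outright under the local condition of Remark~\ref{rem:local}.

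Some questions remain. For $m\ge3$ we have not found the best constant in Theorem~\ref{thm:general}, or the exact growth in $n$ when the separation lies between $2$ and $m-1$; Example~\ref{ex:threshold} shows that this growth is at least exponential. We also do not know the sharp form of Theorem~\ref{thm:lipschitz} at vertices with more than two neighbors, or its sharp analogue for the standard Laplacian spline.

\end{document}
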